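\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tm}{\times}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\PC}{\mathcal{P}}
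\newcommand{\QC}{\mathcal{Q}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Purely Exponential Growth of Spanning Sets for Hyperbolic Chain Control Sets\footnote{2020 \emph{Mathematics Subject Classification}. Primary: 93C15, 37D20, 37C60}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q$ be a compact uniformly hyperbolic chain control set with nonempty interior of a control-affine system. Da Silva and Kawan computed its invariance entropy $h$ for smooth systems which satisfy the Lie algebra rank condition and have exactly one trajectory in $Q$ for each control. We prove their formula for $\CC^1$-vector fields without either assumption. If the derivatives of the vector fields are locally H\"older continuous, we show that the number of controls needed to keep a set $K$ in $Q$ up to time $\tau$ lies between two constant multiples of $\rme^{h\tau}$. In both results, $K$ is any compact set of positive volume in the control set whose closure is $Q$. An example shows that the second result fails for $\CC^1$-vector fields.
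\end{abstract}

{\small {\bf Keywords:} Invariance entropy; Spanning sets; Chain control sets; Hyperbolicity; Control-affine systems; Lyapunov norms; Lattices}

\section{Introduction}

Let $r_{\inv}(\tau,K,Q)$ be the least number of open-loop controls needed to keep every initial state from a set $K$ inside a set $Q$ up to time $\tau$. Its exponential growth rate is the invariance entropy $h_{\inv}(K,Q)$ of Colonius and Kawan \cite{CKa}. Like the earlier feedback entropy of Nair, Evans, Mareels and Moran \cite{Nea}, it describes the data rate required for this task; see \cite{Ka1} for the general theory. Suppose that the system is control-affine, with compact and convex control range, and that $Q$ is a compact chain control set with nonempty interior which is uniformly hyperbolic without center bundle. Da Silva and Kawan \cite[Sec.~5]{DKa} proved the formula
\begin{equation}\label{eq_formula}
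  h_{\inv}(K,Q) = h := \inf_{(u,x)\in\QC}\limsup_{t\rightarrow\infty}\frac{1}{t}\log\left|\det(\rmd\varphi_{t,u})_x|_{E^+_{u,x}}\right|
\end{equation}
under two further assumptions:
\begin{enumerate}
\item[(a)] The vector fields are of class $\CC^{\infty}$, and the Lie algebra rank condition holds on $\inner Q$.
\item[(b)] Each control has exactly one trajectory that lies in $Q$ for all times.
\end{enumerate}
Here $\QC$ consists of the pairs of controls and states whose trajectories lie in $Q$, $E^+$ is the unstable subbundle, and $K$ is a compact set of positive volume in the control set $D$ with $\cl D = Q$. The existence of such a control set for locally accessible systems goes back to Colonius and Du \cite{CDu}.

The closest later result is due to Kawan \cite{Ka2}. On a compact manifold, he derived (b) from three conditions: $\QC$ is an isolated invariant set, the rank condition holds on all of $Q$, and a local controllability property holds at the equilibria of a constant control. Lower bounds for $h_{\inv}$ in terms of pressure were then obtained for certain partially hyperbolic sets in \cite{KDa} and for hyperbolic sets of discrete-time systems in \cite{Ka3}. The entropy estimates of these papers concern the exponential rate, so they leave a subexponential factor in $r_{\inv}$ undetermined.

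In this paper, we improve \eqref{eq_formula} in two ways. First, we prove it for $\CC^1$-vector fields with (a) and (b) both removed and nothing put in their place. Second, if the derivatives of the vector fields are locally H\"older continuous, we prove for the same sets $K$ and $Q$ that
\begin{equation}\label{eq_sharp}
  C^{-1}\rme^{h\tau} \leq r_{\inv}(\tau,K,Q) \leq C\rme^{h\tau} \mbox{\quad for all } \tau>0,
\end{equation}
with a constant $C$ depending on $K$. Thus, the amount of information needed up to time $\tau$ is $h\tau + O(1)$. To our knowledge, \eqref{eq_sharp} is new even under (a) and (b). After the preliminaries, the proof is organized as follows.

In Section \ref{sec_struct}, we show that (b) holds for every hyperbolic chain control set. Then we prove that a nonempty interior forces the linearization along some periodic trajectory in $Q$ to be controllable. This single trajectory yields the control set $D$ and takes over the role that Lie brackets and universally regular controls play in \cite{DKa}.

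In Section \ref{sec_lower}, we derive the lower bound. We follow the volume argument of \cite[Sec.~4]{DKa} and keep track of the error terms by a closing argument.

In Section \ref{sec_upper}, we construct spanning sets. Trajectories which minimize the unstable determinant may run along the boundary of $Q$, and their linearizations need not be controllable. Approximating them by regular periodic ones, as in \cite{DKa}, gives only the rate $h+\ep$. We therefore make all corrections during an initial time interval of bounded length, using a family of controls with $\dim E^+$ parameters. The parameters that serve a given initial state form an exponentially thin, curved set which varies with the state. The main point is that, in the H\"older case, one lattice with $O(\rme^{h\tau})$ relevant points meets these sets for all states in a fixed neighborhood. The main theorem is Theorem \ref{thm_main}.

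\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

Throughout, $M$ is a connected smooth Riemannian manifold of dimension $d\geq1$, with distance $\varrho$, volume $\vol$ and exponential maps $\exp_x$. We use $|\cdot|$ for Euclidean norms and $I$ for identity operators. If $T$ is a linear map between Euclidean spaces, $\wedge^iT$ is its $i$-th exterior power, so that $\|\wedge^iT\|$ is the product of the $i$ largest singular values of $T$. Determinants on the zero space equal $1$. A vector field is of class $\CC^{1,\alpha}$, $0<\alpha\leq1$, if its derivative is locally $\alpha$-H\"older continuous. The letter $C$ stands for constants $\geq1$ which may change from line to line, but never depend on the time horizon or on the control.

\subsection{Control-Affine Systems}

We study the system
\begin{equation}\label{eq_cas}
  \dot{x}(t) = f_0(x(t)) + \sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC,
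\end{equation}
where $f_0,\ldots,f_m$ are $\CC^1$-vector fields on $M$, and $\UC$ is the set of measurable functions on $\R$ with values in a compact and convex set $U\subset\R^m$. Passing to the affine hull of $U$, we may assume $0\in\inner U$. As in \cite{DKa}, all solutions $\varphi(t,x,u) = \varphi_{t,u}(x)$ are assumed to exist on $\R$. With the weak$^*$-topology, $\UC$ is compact and metrizable, and the shift $\theta_tu = u(\cdot+t)$ is a continuous flow. Both $\varphi(t,x,u)$ and $(\rmd\varphi_{t,u})_x$ are continuous in $(t,x,u)$, see \cite[Thm.~1.1]{Ka1}. The control flow is $\phi_t(u,x) = (\theta_tu,\varphi(t,x,u))$. We often use that two controls which agree on $[-N,N]$ are close in $\UC$, uniformly as $N\rightarrow\infty$.

We write $\OC^+(x)$ for the set of points reachable from $x$ in nonnegative time and $\OC^-(x)$ for the set of points from which $x$ is reachable. A \emph{control set} is a maximal set $D$ such that each $x\in D$ can be kept in $D$ for all $t\geq0$ and satisfies $D\subset\cl\OC^+(x)$. An \emph{$(\ep,T)$-chain} from $x_0$ to $x_n$, $n\geq1$, consists of points $x_i$, controls $u_i$ and times $t_i\geq T$ with $\varrho(\varphi(t_i,x_i,u_i),x_{i+1})<\ep$ for $0\leq i<n$. (Any metric inducing the topology can be used here.) A \emph{chain control set} is a maximal nonempty set $Q$ such that each of its points lies on a trajectory contained in $Q$ for all $t\in\R$, and any two of its points are joined by $(\ep,T)$-chains for all $\ep,T>0$; see \cite{CKl}. Its \emph{lift} is $\QC := \{(u,x) : \varphi(\R,x,u)\subset Q\}$.

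\begin{definition}
A chain control set $Q$ is \emph{hyperbolic} if it is compact and there is a continuous splitting $T_xM = E^-_p\oplus E^+_p$, $p=(u,x)\in\QC$, with $(\rmd\varphi_{t,u})_xE^{\pm}_p = E^{\pm}_{\phi_t(p)}$ for all $t\in\R$, such that for some $c,\lambda>0$ and all $t\geq0$,
\begin{equation*}
  |(\rmd\varphi_{t,u})_x\xi| \leq c^{-1}\rme^{-\lambda t}|\xi| \mbox{ on } E^-_p,\qquad |(\rmd\varphi_{t,u})_x\xi| \geq c\,\rme^{\lambda t}|\xi| \mbox{ on } E^+_p.
\end{equation*}
\end{definition}

A set $\SC\subset\UC$ is \emph{$(\tau,K,Q)$-spanning} if each $x\in K$ satisfies $\varphi([0,\tau],x,u)\subset Q$ for some $u\in\SC$. The least cardinality of such a set is $r_{\inv}(\tau,K,Q)$, and $h_{\inv}(K,Q) := \limsup_{\tau\rightarrow\infty}\tau^{-1}\log r_{\inv}(\tau,K,Q)$.

\subsection{Local Coordinates}

From now on, $Q$ is a hyperbolic chain control set. For $p=(u,x)\in\QC$ and $\xi\in T_xM$, we write $\xi = \xi^-+\xi^+$ according to the splitting and put $\|\xi\| := \max\{|\xi^-|,|\xi^+|\}$. These norms are uniformly equivalent to $|\cdot|$. We call $\{\|\xi\|\leq r\}$ the \emph{$r$-box}. Near the origin, let
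\begin{equation*}
  F_p := \exp_{\varphi(1,x,u)}^{-1}\circ\,\varphi_{1,u}\circ\exp_x = A_p + R_p,\qquad A_p := (\rmd\varphi_{1,u})_x,
\end{equation*}
and let $A_p^{\pm}$ be the restriction of $A_p$ to $E^{\pm}_p$. Multiplying all vector fields by a large constant changes only the unit of time. We may therefore assume
\begin{equation*}
  \|A^-_p\| \leq 1/4,\qquad \|(A^+_p)^{-1}\| \leq 1/4.
\end{equation*}
Let $\omega(s)$ be the supremum of $\|(\rmd R_p)_{\xi}\|$ over $p\in\QC$ and $\|\xi\|\leq s$. By compactness, $\omega(s)\rightarrow0$ as $s\rightarrow0$. We fix $\rho\in(0,1/8]$ so small that all these maps are defined on a neighborhood of the $\rho$-box and $\omega(\rho)\leq1/8$, and we put
\begin{equation*}
  \Omega_n := 2\sum_{j=0}^n\omega(2^{-j}\rho).
\end{equation*}
Then $\Omega_n = o(n)$. For $\CC^{1,\alpha}$-vector fields, Gronwall's lemma applied to the variational equation gives $\omega(s)\leq Cs^{\alpha}$, so that $\Omega_n$ is bounded.

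Once $p$ and $n\in\N$ are fixed, we replace the index $\phi_j(p)$ by $j$ and write
\begin{equation*}
  F^n := F_{n-1}\circ\cdots\circ F_0,\qquad \nu_j := \min\{j,n-j\}.
\end{equation*}
An \emph{$r$-segment} along $p$ is a sequence $\xi_0,\ldots,\xi_n$ with $\xi_{j+1} = F_j(\xi_j)$ and $\|\xi_j\|\leq r$. The next lemma collects standard facts of hyperbolic theory.

\begin{lemma}\label{lem_seg}
Let $p\in\QC$, $n\in\N$ and $0<r\leq\rho$.
\begin{enumerate}
\item[(i)] The difference $(\zeta_j)$ of two $r$-segments satisfies
\begin{equation*}
  \|\zeta_j\| \leq \max\left\{2^{-j}|\zeta_0^-|,\ 2^{j-n}|\zeta_n^+|\right\}.
\end{equation*}
\item[(ii)] For $\beta^-\in E^-_0$ and $\beta^+\in E^+_n$ of norm at most $r$, there is a unique $r$-segment with $\xi_0^-=\beta^-$ and $\xi_n^+=\beta^+$. The map $g(\beta^-,\beta^+) := \xi_0^+$ is of class $\CC^1$.
\item[(iii)] Let $(\xi_j)$ be an $r$-segment and $S_0:E^+_0\rightarrow E^-_0$ a linear map with $\|S_0\|\leq1$. Then the map $E^+_0\ni e\mapsto[(\rmd F^n)_{\xi_0}(e+S_0e)]^+$ has the form
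\begin{equation*}
  A^+_{n-1}(I+N_{n-1})\cdots A^+_0(I+N_0),\qquad \|N_j\|\leq\tfrac{1}{4}\,\omega(2^{-\nu_j}r).
\end{equation*}
In absolute value, its determinant differs from that of $A^+_{n-1}\cdots A^+_0$ by a factor between $\rme^{-k\Omega_n}$ and $\rme^{k\Omega_n}$, where $k=\dim E^+_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|\zeta_{j+1}-A_j\zeta_j\|\leq\|\zeta_j\|/4$. If $|\zeta_j^+|\geq|\zeta_j^-|$, this gives $|\zeta_{j+1}^+|\geq2\|\zeta_j\|$ and $|\zeta_{j+1}^-|\leq\|\zeta_j\|/2$. Hence, the inequality persists up to time $n$, and $\|\zeta_j\|\leq2^{j-n}|\zeta_n^+|$. Otherwise, $|\zeta_i^-|>|\zeta_i^+|$ for all $i\leq j$, and $|\zeta^-_i|$ is at least halved in each step up to time $j$.

(ii) The equation $\xi_{j+1}=F_j(\xi_j)$ is equivalent to
\begin{equation}\label{eq_fix}
  \xi_{j+1}^- = A_j^-\xi_j^- + R_j(\xi_j)^-,\qquad \xi_j^+ = (A_j^+)^{-1}\left(\xi_{j+1}^+ - R_j(\xi_j)^+\right).
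\end{equation}
Whenever the $R_j$ are $1/4$-Lipschitz, the right-hand sides are $1/2$-Lipschitz in the supremum norm. They vanish at zero. With $\xi_0^-$ and $\xi_n^+$ prescribed, they define a contraction of the product of the $r$-boxes. The fixed point is of class $\CC^1$ in the data by the implicit function theorem.

(iii) The cone argument in (i) applies to tangent vectors as well. So $(\rmd F^j)_{\xi_0}$ maps the graph of $S_0$ onto the graph of a linear map $S_j$ with $\|S_j\|\leq1$. The product formula holds with $N_je := (A_j^+)^{-1}[(\rmd R_j)_{\xi_j}(e+S_je)]^+$. Comparison with the zero segment in (i) gives $\|\xi_j\|\leq2^{-\nu_j}r$, and hence the bound on $N_j$. Finally, $|\log\det(I+N_j)|\leq2k\|N_j\|$.
\end{proof}

\section{Structure of Hyperbolic Chain Control Sets}\label{sec_struct}

In this section, we derive the structural properties of $Q$ which in \cite{DKa} are either assumed or deduced from accessibility.

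\subsection{The Graph Property}

The first lemma uses only that $Q$ is a compact chain control set. Its arguments are classical (cf.~Conley \cite{Con}). We include them since $M$ need not be compact.

\begin{lemma}\label{lem_chain}
\begin{enumerate}
\item[(i)] If $\dist(\varphi(j,y,v),Q)\rightarrow0$ as $j\rightarrow\pm\infty$ in $\Z$, then $(v,y)\in\QC$. In particular, a piece of trajectory with both endpoints in $Q$ extends to a trajectory that lies in $Q$ for all times.
\item[(ii)] The lift $\QC$ is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that for all $\ep,T>0$ each point $z$ of the trajectory $\varphi(\R,y,v)$ admits $(\ep,T)$-chains from $Q$ to $z$ and from $z$ to $Q$. Then the union of $Q$ with this trajectory has both defining properties of a chain control set. By maximality, $(v,y)\in\QC$. We use this criterion twice.

(i) Starting in $z$, follow $v$ for a long time and jump to $Q$. For the other direction, follow a trajectory in $Q$ to a point near $\varphi(j,y,v)$ with $j$ very negative, jump, and follow $v$ to $z$. For the last assertion, attach a past and a future in $Q$ to the given piece.

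(ii) Assume that $\QC$ is the disjoint union of nonempty compact sets $\AC$ and $\BC$, which then are invariant. Pick $(u,x)\in\AC$ and $(u',x')\in\BC$. Join $x$ to $x'$ by a $(1/n,n)$-chain and attach the past of $(u,x)$ and the future of $(u',x')$. This gives $v_n\in\UC$ and a curve $\gamma_n$ which solves \eqref{eq_cas} for $v_n$, except for jumps smaller than $1/n$ at times at least $n$ apart. The pair $(\theta_tv_n,\gamma_n(t))$ tends to $\AC$ as $t\rightarrow-\infty$ and to $\BC$ as $t\rightarrow\infty$. Fix $\ep_1>0$ such that the closed $2\ep_1$-neighborhood of $\AC$ is compact and misses $\BC$. After a time shift, the distance from $(v_n,\gamma_n(0))$ to $\AC$ lies in $[\ep_1,\ep_1+1/n]$. Along a subsequence, these points converge to some $(v,y)\notin\QC$, and $\gamma_n\rightarrow\varphi(\cdot,y,v)$ locally uniformly.

Let $z=\varphi(t,y,v)$ and $\ep,T>0$. For large $n$, there is $s\in[t-2T,t-T]$ such that $\gamma_n$ has no jump in $(s-T,s)$. Follow $\gamma_n$ from the remote past up to time $s$, jump to $\varphi(s,y,v)$ and continue to $z$. For large $n$, this is an $(\ep,T)$-chain from $Q$ to $z$. A chain from $z$ to $Q$ is obtained symmetrically. Hence, $(v,y)\in\QC$, a contradiction.
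\end{proof}

Given $w_1,\ldots,w_l\in L^{\infty}(\R,\R^m)$ and $b\in\R^l$, we abbreviate $u^b := u+\sum_ib_iw_i$.

\begin{lemma}\label{lem_cont}
There are $\ep_0,\delta_0>0$ with the following property. For each $p=(u,x)\in\QC$ and $v\in L^{\infty}(\R,\R^m)$ with $\|v-u\|_{\infty}\leq\delta_0$, exactly one point $y=y(p,v)$ satisfies
\begin{equation}\label{eq_close}
  \varrho(\varphi(j,y,v),\varphi(j,x,u)) \leq \ep_0 \mbox{\quad for all } j\in\Z.
\end{equation}
If $v\in\UC$, then $(v,y)\in\QC$. Moreover, $b\mapsto y(p,u^b)$ is of class $\CC^1$ near $0$, and the derivative of the corresponding trajectory at $b=0$ is bounded on $\R$.
\end{lemma}

\begin{proof}
Choose $\ep_0\leq\rho$ such that $|\xi|\leq\ep_0$ implies $\|\xi\|\leq\rho$. In the coordinates along $p$, write the map $\varphi_{1,\theta_jv}$ as $A_j+R_j^v$. By Gronwall's lemma and the uniform continuity of the derivatives of the $f_i$ on compact sets, there is $\delta_0$, independent of $p$ and $j$, such that $R_j^v$ is $1/4$-Lipschitz on the $\rho$-box and $\|R_j^v(0)\|\leq\ep_0/4$. Consider \eqref{eq_fix} for all $j\in\Z$, with $R_j^v$ in place of $R_j$. It defines a $1/2$-contraction of the closed $\rho$-ball in the space of bounded sequences, which moves $0$ by at most $\ep_0/4$. The unique fixed point has norm at most $\ep_0/2$. This proves existence and uniqueness of $y$. The maps $(b,\xi)\mapsto R_j^{u^b}(\xi)$ have bounded derivatives which are uniformly equicontinuous in $j$. Thus, the contraction and its fixed point are of class $\CC^1$ in $b$, which gives the last assertion.

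Let $v\in\UC$. Define $v_n:=v$ on $[-n,n]$ and $v_n:=u$ elsewhere, and put $y_n:=y(p,v_n)$. For $j\geq n$ and for $j\leq-n$, the trajectory of $(v_n,y_n)$ consists of arbitrarily long $\rho$-segments. By Lemma \ref{lem_seg}(i), it is asymptotic to the trajectory of $p$ in both directions. Lemma \ref{lem_chain}(i) gives $(v_n,y_n)\in\QC$. Since $v_n\rightarrow v$ in $\UC$, every limit point of $(y_n)$ satisfies \eqref{eq_close} and hence equals $y$. Therefore, $(v,y)\in\QC$.
\end{proof}

The continuation of fibers along line segments in the next proof, and the finiteness of the fibers, are due to Kawan \cite{Ka2}, who assumes that $\QC$ is isolated. Lemma \ref{lem_cont} makes that assumption unnecessary, and connectedness replaces his controllability conditions.

\begin{proposition}\label{prop_graph}
For each $u\in\UC$ there is exactly one point $x(u)$ with $(u,x(u))\in\QC$. The map $x:\UC\rightarrow Q$ is continuous and onto, and $x(\theta_tu)=\varphi(t,x(u),u)$.
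\end{proposition}

\begin{proof}
Put $Q(u):=\{x:(u,x)\in\QC\}$. If $x\in Q(0)$, then $(\rmd\varphi_{t,0})_xf_0(x)=f_0(\varphi(t,x,0))$ is bounded on $\R$, and hyperbolicity yields $f_0(x)=0$. By the uniqueness in Lemma \ref{lem_cont}, distinct equilibria in $Q(0)$ are more than $\ep_0$ apart. So $Q(0)$ is finite.

Condition \eqref{eq_close} is symmetric. Hence, $x\mapsto y((u,x),v)$ is a bijection $Q(u)\rightarrow Q(v)$ whenever $u,v\in\UC$ and $\|u-v\|_{\infty}\leq\delta_0$. Fix $l\in\N$ such that $\|u\|_{\infty}\leq l\delta_0$ on $\UC$, and compose these bijections along the controls $(1-i/l)u$, $i=0,\ldots,l$. We obtain a map $\QC\rightarrow Q(0)$ which is bijective on each fiber. The points chosen in the $l$ steps lie in the compact set $Q$ and are uniquely determined by conditions that are closed in $(u,x)$ and these points. Thus, the map is continuous. As $\QC$ is connected and $Q(0)$ is finite, it is constant, so every fiber is a singleton. The map $x$ has a compact graph and is therefore continuous. The other statements follow from the definition of $\QC$.
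\end{proof}

From now on, we write $E^{\pm}_u$ and $A_u$ for the objects at $(u,x(u))$. The dimension $k:=\dim E^+_u$ is constant, because $\QC$ is connected.

\subsection{A Regular Periodic Trajectory}

For $u\in\UC$ and $w\in L^{\infty}(\R,\R^m)$, let $X(u)w\in T_{x(u)}M$ be the derivative of $s\mapsto y((u,x(u)),u+sw)$ at $s=0$. On the set of those $b$ with $u^b\in\UC$, the map $b\mapsto x(u^b)$ is locally the restriction of a $\CC^1$-map with partial derivatives $X(u^b)w_i$. By Lemma \ref{lem_cont}, $\zeta(t):=X(\theta_tu)\theta_tw$ is a bounded solution of the linearized equation, that is,
\begin{equation*}
  \zeta(t) = (\rmd\varphi_{t,u})_{x(u)}\Bigl[\zeta(0)+\int_0^tB_u(s)w(s)\,\rmd s\Bigr],
\end{equation*}
where $B_u(s)c := (\rmd\varphi_{s,u})_{x(u)}^{-1}\sum_ic_if_i(x(\theta_su))$. Boundedness forces the unstable component of the bracket to vanish in the limit $t\rightarrow\infty$, and the stable one in the limit $t\rightarrow-\infty$. Hence,
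\begin{equation}\label{eq_green}
  X(u)w = \int_{-\infty}^0[B_u(s)w(s)]^-\,\rmd s - \int_0^{\infty}[B_u(s)w(s)]^+\,\rmd s.
\end{equation}
The integrands are bounded by $C\rme^{-\lambda|s|}|w(s)|$. In particular, $u\mapsto X(u)w$ is continuous on $\UC$ for each fixed $w$.

\begin{proposition}\label{prop_rank}
If $\inner Q\neq\emptyset$, then $X(u_0)$ is onto for some $u_0$ with values in a compact subset of $\inner U$.
\end{proposition}

\begin{proof}
Let $l$ be the maximal rank of the operators $X(u)$. The set where it is attained is open in $\UC$. Since $\kappa u\rightarrow u$ as $\kappa\uparrow1$, it contains some $u_0$ with values in a compact subset of $\inner U$. Put $\VC_L:=\{v\in\UC : v=u_0\mbox{ on }[-L,L]\}$. We prove $l=d$ in two steps.

\emph{Step 1.} We show that $x(\VC_L)$ has nonempty interior for every $L$. Choose $u'$ with $x(u')\in\inner Q$, and $N$ so large that every control which agrees with $u'$ on $[-N,N]$ is mapped into $\inner Q$ by $x$. Let $T:=L+N$. There is $v\in\VC_L$ such that both $\theta_{-T}v$ and $\theta_Tv$ agree with $u'$ on $[-N,N]$. Then $\varphi(\pm T,y,v)\in Q$ for all $y$ near $x(v)$. By Lemma \ref{lem_chain}(i), each such $y$ equals $x(v')$ for a control $v'$ which agrees with $v$ on $[-T,T]$.

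\emph{Step 2.} We show that, for large $L$, the set $x(\VC_L)$ lies in a $\CC^1$-image of an $l$-dimensional ball. Such an image has measure zero if $l<d$, so this completes the proof. By \eqref{eq_green}, there are compactly supported $w_1,\ldots,w_l$ for which the vectors $X(u_0)w_i$ are independent. Let $\chi$ be a smooth map from a neighborhood of $x(u_0)$ to $\R^l$ such that $\chi(x(u_0))=0$ and $\rmd\chi$ maps these vectors to the standard basis. By continuity, there are $\delta,L>0$ such that all $w_i$ vanish outside $[-L,L]$ and, for $v\in\VC_L$ and $|b|\leq\delta$, we have $v^b\in\UC$ and
\begin{equation*}
  \left\|\frac{\partial}{\partial b}\chi(x(v^b))-I\right\|\leq\frac{1}{2}.
\end{equation*}
Enlarging $L$, we also get $|\chi(x(v))|\leq\delta/8$ on $\VC_L$.

Fix $v\in\VC_L$ and put $v_s:=(1-s)v+su_0\in\VC_L$ for $0\leq s\leq1$. By the contraction principle, the equation $\chi(x(v_s^b))=\chi(x(v))$ has a unique solution $b=b(s)$ in the $\delta$-ball. It satisfies $|b(s)|\leq\delta/2$ and $b(0)=0$, and it is of class $\CC^1$ in $s$. Consider the curve $\gamma(s):=x(v_s^{b(s)})$. Its velocity lies in the image of $X(v_s^{b(s)})$ and in the kernel of $\rmd\chi$. This image has dimension at most $l$ and is mapped onto $\R^l$ by $\rmd\chi$, so it meets the kernel trivially. Hence, $\gamma$ is constant and $x(v)=x(u_0^{b(1)})$. Thus, $x(\VC_L)\subset\{x(u_0^b):|b|\leq\delta\}$.
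\end{proof}

Adapting a notion of Sussmann \cite{Sus}, we call $z$ \emph{normally reachable} from $y$ if there are $T>0$, $u\in\UC$ and $w_1,\ldots,w_d\in L^{\infty}(\R,\R^m)$ such that $u^b\in\UC$ for small $b$, and $b\mapsto\varphi(T,y,u^b)$ maps $0$ to $z$ with invertible derivative. Every point reachable from $z$ is then normally reachable from every point of $\OC^-(y)$.

\begin{proposition}\label{prop_regular}
If $\inner Q\neq\emptyset$, there are a periodic control $\bar{u}$ and an open neighborhood $V_0$ of $\bar{x}:=x(\bar{u})$ such that each point of $V_0$ is normally reachable from each point of $V_0$.
\end{proposition}

\begin{proof}
Take $u_0$ and $w_1,\ldots,w_d$ from the preceding proof. Let $L$ be so large that the vectors $X(v)w_i$ form a basis for all $v\in\VC_L$, and let $\bar{u}\in\VC_L$ be $2L$-periodic. For a multiple $T$ of $2L$, consider the linear map
\begin{equation*}
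  w\mapsto(\zeta(0),\zeta(T)) = (X(\bar{u})w,X(\bar{u})\theta_Tw) \in T_{\bar{x}}M\tm T_{\bar{x}}M
\end{equation*}
on the span of the functions $w_i$ and $\theta_{-T}w_i$. Its two diagonal blocks are invertible and independent of $T$. By \eqref{eq_green}, the off-diagonal blocks tend to zero as $T\rightarrow\infty$. So the map is onto for large $T$. In particular, the linearized equation can be steered from $\zeta(0)=0$ to any $\zeta(T)$. Hence, for a suitable new choice of $w_1,\ldots,w_d$, the map $b\mapsto\varphi(T,\bar{x},\bar{u}^b)$ has invertible derivative at $0$, where it takes the value $\bar{x}$. The controls $\bar{u}^b$ are admissible for small $b$, since $\bar{u}$ has values in a compact subset of $\inner U$. Now apply the implicit function theorem to the equation $\varphi(T,y,\bar{u}^b)=z$.
\end{proof}

\subsection{The Main Result}

Assume $\inner Q\neq\emptyset$ and put $\OC^{\pm}:=\OC^{\pm}(\bar{x})$. These sets are open, since they are the unions of the forward and backward images of $V_0$. Each point of $\OC^+$ is normally reachable from each point of $\OC^-$. We fix $L_1>0$ such that $x$ maps the compact set
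\begin{equation*}
  \WC := \{v\in\UC : v=\bar{u}\mbox{ on }[-L_1,L_1]\}
\end{equation*}
into $V_0$. For $t\geq0$, we then have
\begin{equation}\label{eq_word}
  \theta_{-t}v\in\WC\ \Rightarrow\ x(v)\in\OC^+,\qquad \theta_tv\in\WC\ \Rightarrow\ x(v)\in\OC^-.
\end{equation}

\begin{theorem}\label{thm_struct}
Let $Q$ be a hyperbolic chain control set with nonempty interior of system \eqref{eq_cas} with $\CC^1$-vector fields. Then $D:=Q\cap\OC^-$ is a control set with nonempty interior, and it is the only control set with closure $Q$. Every piece of trajectory which starts in $D$ and ends in $\OC^-$ lies in $D$.
\end{theorem}

\begin{proof}
Such a piece lies in $\OC^-$ and can be continued to $\bar{x}\in Q$, so it lies in $Q$ by Lemma \ref{lem_chain}(i). This proves the last statement. It follows that $V_0\subset\OC^+\cap\OC^-\subset D$. Moreover, each point of $D$ can be kept in $D$ by steering it to $\bar{x}$ and applying $\bar{u}$.

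Every control is a limit of controls which have a copy of $\bar{u}|_{[-L_1,L_1]}$ both in the remote past and in the remote future. By \eqref{eq_word}, $\OC^+\cap\OC^-$ is dense in $Q$. Hence, $\cl D=Q$, and $Q\subset\cl\OC^+\subset\cl\OC^+(y)$ for all $y\in D$.

Let $D'$ be a set which meets $V_0$ and satisfies $D'\subset\cl\OC^+(y)$ for all $y\in D'$. Since $V_0$ is open, $D'\subset\OC^-\cap\cl\OC^+$. Since $\OC^-$ is open, this gives $D'\subset\cl(\OC^+\cap\OC^-)=Q$, and so $D'\subset D$. This proves that $D$ is maximal. It also proves uniqueness, because any control set with closure $Q$ meets $V_0$.
\end{proof}

\section{Lower Bounds for Spanning Sets}\label{sec_lower}

\subsection{The Unstable Determinant}

We write $J_t(u):=|\det(\rmd\varphi_{t,u})_{x(u)}|_{E^+_u}|$. Then $\log J$ is a continuous additive cocycle over the shift, and the number $h$ in \eqref{eq_formula} is
\begin{equation*}
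  h=\inf_{u\in\UC}\limsup_{t\rightarrow\infty}\frac{1}{t}\log J_t(u)\geq0.
\end{equation*}
By uniform continuity, we can fix $N\in\N$ with the following property. If $u=v$ on $[-N,N]$, then $x(v)=\exp_{x(u)}\xi$ with $\|\xi\|\leq\rho$, and $(\rmd\exp_{x(u)})_{\xi}^{-1}E^+_v$ is the graph of a linear map $E^+_u\rightarrow E^-_u$ of norm at most $1$. Consequently, if $n>2N$ and $u=v$ on $[0,n]$, then
\begin{equation}\label{eq_middle}
  \exp_{x(\theta_ju)}^{-1}x(\theta_jv),\ \ N\leq j\leq n-N,\quad\mbox{is a $\rho$-segment along $\theta_Nu$.}
\end{equation}

\begin{lemma}\label{lem_closing}
We have $J_n(u)\geq C^{-1}\rme^{hn-k\Omega_n}$ for all $u\in\UC$ and $n\in\N$.
\end{lemma}

\begin{proof}
We may assume $n>2N$. Let $v$ be the $n$-periodic extension of $u|_{[0,n]}$. Then $n^{-1}\log J_n(v)=\lim_{t\rightarrow\infty}t^{-1}\log J_t(v)\geq h$. Apply Lemma \ref{lem_seg}(iii) to the segment \eqref{eq_middle} and to the graph which represents $E^+_{\theta_Nv}$. At both ends of the segment, the unstable spaces of $v$ are identified with those of $u$ by uniformly bi-Lipschitz linear maps. Hence,
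\begin{equation*}
  J_{n-2N}(\theta_Nv)\leq C\rme^{k\Omega_n}J_{n-2N}(\theta_Nu).
\end{equation*}
The first and the last $N$ time units contribute bounded factors. Therefore, $\rme^{hn}\leq J_n(v)\leq C\rme^{k\Omega_n}J_n(u)$.
\end{proof}

\subsection{The Main Result}

The reduction to the volume of a Bowen ball in the next proof is taken from \cite[Sec.~4]{DKa}. Of the volume lemma of Bowen and Ruelle \cite{BRu} we need only the upper estimate, which follows from Lemma \ref{lem_seg}.

\begin{theorem}\label{thm_lower}
Let $Q$ be a hyperbolic chain control set of system \eqref{eq_cas} with $\CC^1$-vector fields. For all compact sets $K\subset Q$ and all $\tau>0$,
\begin{equation*}
  r_{\inv}(\tau,K,Q)\geq C^{-1}\vol(K)\,\rme^{h\tau-2k\Omega_n},\qquad n:=\lfloor\tau\rfloor,
\end{equation*}
where $C$ does not depend on $K$.
\end{theorem}

\begin{proof}
We may assume $n>2N$. For $u\in\UC$, let $Q(u,n)$ be the set of all $y$ with $\varphi([0,n],y,u)\subset Q$. Each such $y$ equals $x(v)$ for some $v$ with $v=u$ on $[0,n]$. Let $g$ be the map of Lemma \ref{lem_seg}(ii) for segments of length $n-2N$ along $\theta_Nu$. By \eqref{eq_middle},
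\begin{equation*}
  \varphi_{N,u}(Q(u,n))\subset\exp_{x(\theta_Nu)}\left\{\beta^-+g(\beta^-,\beta^+) : |\beta^{\pm}|\leq\rho\right\}.
\end{equation*}
Differentiating $F^{n-2N}(\beta^-+g(\beta^-,\beta^+))^+=\beta^+$ shows that $\partial g/\partial\beta^+$ is the inverse of the map in Lemma \ref{lem_seg}(iii) with $S_0=0$. The maps $\varphi_{N,u}$ and $\exp$ distort volume by bounded factors. Fubini's theorem and Lemma \ref{lem_closing} thus give
\begin{equation*}
  \vol(Q(u,n))\leq C\rme^{k\Omega_n}J_{n-2N}(\theta_Nu)^{-1}\leq C\rme^{2k\Omega_n-hn}.
\end{equation*}
If $\SC$ is $(\tau,K,Q)$-spanning, the sets $Q(u,n)$, $u\in\SC$, cover $K$. The estimate follows.
\end{proof}

\section{The Growth of Spanning Sets}\label{sec_upper}

In this section, $Q$ has nonempty interior and $D$ is the control set of Theorem \ref{thm_struct}. Along a given control $u$, we write
\begin{equation*}
  \Lambda_j:=(A_j^+)^{-1}:E^+_{j+1}\rightarrow E^+_j.
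\end{equation*}

\subsection{A Family of Controls}

The following proposition associates with an arbitrary control $u$ a family of controls $u_a$, and describes parameters $a$ for which $u_a$ keeps a given state in $D$. No controllability along the trajectory of $u$ is required.

\begin{proposition}\label{prop_family}
Let $y_0\in D$ and $0<r\leq\rho$. There are a neighborhood $W$ of $y_0$, numbers $\delta,T_1>0$ and a compact set $Z\subset\OC^-$ with the following property. For all $u\in\UC$ and $n\in\N$ there exist a time $T\in[0,T_1]$, controls $u_a\in\UC$ indexed by $\B:=\{a\in E^+_0:|a|\leq\delta\}$, an open ball $\B'\subset E^+_n$ of radius $\delta$, and for each $y\in W$ an injective $\CC^1$-map $G_y:\B'\rightarrow\B$ such that:
\begin{enumerate}
\item[(i)] If $a\in G_y(\B')$, then $\varphi(T+n,y,u_a)\in Z$.
\item[(ii)] At each point of $\B'$, we have $\rmd G_y=P_0\Lambda_0P_1\Lambda_1\cdots P_{n-1}\Lambda_{n-1}$ with endomorphisms $P_j$ of $E^+_j$ satisfying
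\begin{equation*}
  \|P_0-I\|\leq\omega(r)+r,\qquad \|P_j-I\|\leq\omega(2^{-\nu_j}r)\mbox{\quad for } 1\leq j<n.
\end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
We proceed in four steps.

\emph{Step 1.} We first make the choices which do not depend on $u$ and $n$. Take $N'$ such that $u=v$ on $[-N',N']$ implies that $x(v)$ lies in the image of the $r/2$-box under $\exp_{x(u)}$. Put $t_1:=N'+L_1$ and
\begin{equation*}
  Z_{\mathrm{in}}:=\{x(v):\theta_{-t_1}v\in\WC\},\qquad Z_{\mathrm{out}}:=\{x(v):\theta_{t_1}v\in\WC\}.
\end{equation*}
By \eqref{eq_word}, these are compact subsets of $\OC^+$ and $\OC^-$, respectively. Let $Z\subset\OC^-$ be a compact neighborhood of $Z_{\mathrm{out}}$.

Each $z\in Z_{\mathrm{in}}$ is normally reachable from $y_0$. By the inverse function theorem, we can parametrize the corresponding controls by their endpoints. This yields a compact neighborhood $V$ of $z$, a time $T$ and controls $v_q\in\UC$, for $q$ in a neighborhood of $V$, such that
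\begin{equation*}
  \Psi(y,q):=\varphi(T,y,v_q)\mbox{ is of class }\CC^1\mbox{\quad and\quad}\Psi(y_0,q)=q.
\end{equation*}
In particular, $\Psi(y,\cdot)$ converges to the identity in the $\CC^1$-sense on $V$ as $y\rightarrow y_0$. Cover $Z_{\mathrm{in}}$ by the interiors of finitely many such sets $V$, and let $T_1$ be the largest of their times. Choose $\delta\leq r/4$ so small that, for all $u\in\UC$ and $\|\xi\|\leq r/2$, the set $\exp_{x(u)}\{\xi':\|\xi'-\xi\|\leq\delta\}$ lies in one of the sets $V$ if $\exp_{x(u)}\xi\in Z_{\mathrm{in}}$, and in $Z$ if $\exp_{x(u)}\xi\in Z_{\mathrm{out}}$.

\emph{Step 2.} Given $u$ and $n$, choose $\hat{u}\in\UC$ which agrees with $u$ on $[-N',n+N']$ and satisfies $\theta_{-t_1}\hat{u},\theta_{n+t_1}\hat{u}\in\WC$. Then
\begin{equation*}
  \hat{\xi}_j:=\exp_{x(\theta_ju)}^{-1}x(\theta_j\hat{u}),\quad 0\leq j\leq n,
\end{equation*}
is an $r/2$-segment along $u$, and $x(\hat{u})\in Z_{\mathrm{in}}$, $x(\theta_n\hat{u})\in Z_{\mathrm{out}}$. The points $q(a):=\exp_{x(u)}(\hat{\xi}_0+a)$, $a\in\B$, lie in one of the sets $V$. With $T$, $v_q$ and $\Psi$ belonging to this set, let $u_a$ be the control $v_{q(a)}$ on $[0,T]$, followed by $u|_{[0,\infty)}$. Define $H(y,a)\in T_{x(u)}M$ by
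\begin{equation*}
  \varphi(T,y,u_a)=\Psi(y,q(a))=\exp_{x(u)}\bigl(\hat{\xi}_0+a+H(y,a)\bigr).
\end{equation*}
Only finitely many maps $\Psi$ occur, and the exponential charts are uniformly $\CC^2$-bounded together with their inverses. Hence, there is a neighborhood $W$ of $y_0$, independent of $u$ and $n$, such that
\begin{equation*}
  \|H\|\leq\delta/4,\qquad\|\partial_aH\|\leq r/3\mbox{\qquad on } W\tm\B.
\end{equation*}

\emph{Step 3.} Let $\B'$ be the open $\delta$-ball around $\hat{\xi}_n^+$. For $y\in W$ and $\beta\in\B'$, consider the equation
\begin{equation}\label{eq_shoot}
  a=g\bigl(\hat{\xi}_0^-+H(y,a)^-,\beta\bigr)-\hat{\xi}_0^+-H(y,a)^+,\qquad a\in\B.
\end{equation}
Both arguments of $g$ have norm at most $r$, and $g(\hat{\xi}_0^-,\hat{\xi}_n^+)=\hat{\xi}_0^+$. By Lemma \ref{lem_seg}(i), the right-hand side has norm at most $\delta/2+\delta/4$ and Lipschitz constant at most $2r/3<1/2$ in $a$. So \eqref{eq_shoot} has a unique solution $a=G_y(\beta)$, of class $\CC^1$ in $\beta$. For this $a$, the vector $\xi_0:=\hat{\xi}_0+a+H(y,a)$ starts an $r$-segment with
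\begin{equation}\label{eq_end}
  \xi_n^+=F^n\bigl(\hat{\xi}_0+a+H(y,a)\bigr)^+=\beta.
\end{equation}
In particular, $G_y$ is injective. Lemma \ref{lem_seg}(i) also gives $\|\xi_n-\hat{\xi}_n\|\leq\delta$, which implies (i) by the choice of $\delta$.

\emph{Step 4.} The image of the map $E^+_0\ni e\mapsto e+(\partial_aH)e$ is the graph of $S_0:=\partial_aH^-(I+\partial_aH^+)^{-1}$, and $\|S_0\|\leq1$. Differentiating \eqref{eq_end} with respect to $\beta$ and using Lemma \ref{lem_seg}(iii), we find
\begin{equation*}
  A^+_{n-1}(I+N_{n-1})\cdots A^+_0(I+N_0)(I+\partial_aH^+)\,\rmd G_y=I.
\end{equation*}
Thus, (ii) holds with $P_0:=(I+\partial_aH^+)^{-1}(I+N_0)^{-1}$ and $P_j:=(I+N_j)^{-1}$ for $j\geq1$.
\end{proof}

\subsection{A Lattice Lemma}

We need a small set of parameters which meets $G_y(\B')$ for every $y\in W$. A random choice would cost an additional factor $n$. The next lemma avoids this loss. It does not require $\rmd G$ to be close to $\Lambda$ on the scale of the smallest singular value.

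\begin{lemma}\label{lem_lattice}
Let $\Lambda:E'\rightarrow E$ be an isomorphism of Euclidean spaces of dimension $k\geq1$ with $\|\Lambda\|\leq1$, and let $\delta>0$. There is a lattice $\Gamma\subset E$ with at most $(7k)^k|\det\Lambda|^{-1}$ points in $\{|a|\leq\delta\}$ which has the following property. If $G$ is a $\CC^1$-map from an open $\delta$-ball in $E'$ to $E$ such that, at every point,
\begin{equation}\label{eq_wedge}
  \|\wedge^i\rmd G-\wedge^i\Lambda\|\leq\tfrac{1}{2}\|\wedge^i\Lambda\|,\qquad i=1,\ldots,k,
\end{equation}
then the image of $G$ meets $\Gamma$.
\end{lemma}

\begin{proof}
Let $1\geq\sigma_1\geq\cdots\geq\sigma_k$ be the singular values of $\Lambda$, and let $e_1,\ldots,e_k$ be an orthonormal basis of $E$ with $\Lambda\Lambda^*e_i=\sigma_i^2e_i$. Put
\begin{equation*}
  \Gamma:=\frac{\delta}{3k}\left(\Z\sigma_1e_1+\cdots+\Z\sigma_ke_k\right).
\end{equation*}
At most $\prod_i(6k/\sigma_i+1)\leq(7k)^k|\det\Lambda|^{-1}$ of its points have norm at most $\delta$.

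Let $\Pi_i$ be the orthogonal projection onto the span of $e_1,\ldots,e_i$. Then $\|\wedge^i(\Pi_i\Lambda)\|=\|\wedge^i\Lambda\|=\sigma_1\cdots\sigma_i$, and \eqref{eq_wedge} gives
\begin{equation*}
  \|\wedge^i(\Pi_i\,\rmd G)\|\geq\tfrac{1}{2}\sigma_1\cdots\sigma_i,\qquad\|\wedge^{i-1}(\Pi_i\,\rmd G)\|\leq\tfrac{3}{2}\sigma_1\cdots\sigma_{i-1}.
\end{equation*}
So the $i$-th singular value of $\Pi_i\,\rmd G$ is at least $\sigma_i/3$, and this map is onto the range of $\Pi_i$. The solution of least norm of
\begin{equation*}
  \Pi_i(\rmd G)_{\beta}Y_i(\beta)=\sigma_ie_i
\end{equation*}
is therefore a continuous vector field with $|Y_i|\leq3$. By Peano's theorem, it has integral curves. Along these curves, the first $i-1$ coordinates of $G$ are constant, while the $i$-th changes with speed $\sigma_i$. Moving forward or backward for a time of at most $\delta/(6k)$, we can make the $i$-th coordinate a multiple of $\sigma_i\delta/(3k)$. Start at the center of the ball and do this for $i=1,\ldots,k$ in turn. The whole path has length at most $\delta/2$, so it stays in the ball. At its endpoint, $G$ takes a value in $\Gamma$.
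\end{proof}

\subsection{Perturbed Products along Minimizing Controls}

Condition \eqref{eq_wedge} does not follow from the closeness of the $P_j$ to the identity alone, since cancellations in $\Lambda_0\cdots\Lambda_{n-1}$ can be destroyed by very small perturbations. We exclude this by choosing $u$ typical for a minimizing measure. The existence of such a measure is a basic fact of ergodic optimization (cf.~Jenkinson \cite{Jen}).

\begin{lemma}\label{lem_measure}
There is an ergodic $\theta_1$-invariant Borel probability measure $\mu$ on $\UC$ with $\int\log J_n\,\rmd\mu=hn$ for all $n\in\N$.
\end{lemma}

\begin{proof}
The continuous affine functional $\mu\mapsto\int\log J_1\,\rmd\mu$ on the invariant measures attains its minimum $h'$ at an ergodic measure. Birkhoff's theorem gives $h\leq h'$. For any $u$, each limit point of the measures $n^{-1}\sum_{j<n}\delta_{\theta_ju}$ is invariant, so $\limsup_nn^{-1}\log J_n(u)\geq h'$. Hence, $h=h'$, and the cocycle property gives the statement for all $n$.
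\end{proof}

We use the Oseledets--Pesin theorem in the following form; see \cite[Sec.~3.5]{BPe} or \cite[Sec.~2.2]{Kal}. Let $\Theta$ be a measurable linear cocycle on a Euclidean bundle over an invertible ergodic transformation of a Lebesgue probability space, with $\log\|\Theta^{\pm1}\|$ integrable. On an invariant set of full measure, the bundle splits into invariant subbundles belonging to the distinct Lyapunov exponents. For each $\ep>0$, there are inner products with norms $|\cdot|'$ and a measurable function $\ell\geq1$ with these properties: the subbundles are orthogonal;
\begin{equation*}
  \rme^{\chi-\ep}|e|'\leq|\Theta e|'\leq\rme^{\chi+\ep}|e|'
\end{equation*}
on the subbundle with exponent $\chi$; $|e|\leq|e|'\leq\ell|e|$ for all $e$; and $\ell$ changes by a factor between $\rme^{-\ep}$ and $\rme^{\ep}$ in each step.

The use of these norms for exterior powers, along orbit pieces with both ends in a set where $\ell$ is bounded, follows Kalinin \cite[Sec.~3]{Kal}. His estimates lose a factor which is exponential in $\ep n$. We have to avoid this loss.

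\begin{proposition}\label{prop_products}
Assume that the vector fields are of class $\CC^{1,\alpha}$, and let $\gamma>0$. There are $\eta>0$ and $C\geq1$ such that for each $n\in\N$ some $u\in\UC$ has the following two properties.
\begin{enumerate}
\item[(i)] $J_n(u)\leq C\rme^{hn}$.
\item[(ii)] Put $\Lambda:=\Lambda_0\cdots\Lambda_{n-1}$. If $P_j$ are endomorphisms of $E^+_j$ with $\|P_j-I\|\leq\eta\rme^{-\gamma\nu_j}$ for $0\leq j<n$, then $\widetilde{\Lambda}:=P_0\Lambda_0\cdots P_{n-1}\Lambda_{n-1}$ satisfies
\begin{equation*}
  \|\wedge^i\widetilde{\Lambda}-\wedge^i\Lambda\|\leq\tfrac{1}{2}\|\wedge^i\Lambda\|,\qquad i=1,\ldots,k.
\end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
We proceed in three steps.

\emph{Step 1.} We choose $u$. The maps $\wedge^i(A^+_u)^{-1}$, $1\leq i\leq k$, define $k$ cocycles over $(\theta_{-1},\mu)$. Fix $\ep\in(0,\gamma/4)$ such that $2\ep$ is smaller than every gap between distinct exponents of any one of them. Take $\ell_0$ so large that the set $\PC$ of points where the corresponding $k$ functions $\ell$ are defined and at most $\ell_0$ has $\mu(\PC)>3/4$.

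Since $\Omega_n$ is bounded, Lemma \ref{lem_closing} gives $C_0>0$ such that
\begin{equation*}
  \psi_n:=\log J_n-hn+C_0\geq0\mbox{\quad for all } n.
\end{equation*}
By Lemma \ref{lem_measure}, $\int\psi_n\,\rmd\mu=C_0$. Markov's inequality yields $\mu(\psi_n>4C_0)\leq1/4$. Hence, for every $n$ there is
\begin{equation*}
  u\in\PC\cap\theta_{-n}\PC\cap\{\psi_n\leq4C_0\}.
\end{equation*}
This control satisfies (i), and $\ell(\theta_ju)\leq\ell_0\rme^{\ep\nu_j}$ for $0\leq j\leq n$.

\emph{Step 2.} Fix $i$ and put $\Theta_{s,t}:=\wedge^i(\Lambda_s\cdots\Lambda_{t-1})$, with $\Theta_{s,s}:=I$. Write $\|\cdot\|'$ for the operator norms induced by $|\cdot|'$. We claim that
\begin{equation}\label{eq_merge}
  \|\Theta_{s,j}\|'\,\|\Theta_{j,t}\|'\leq\rme^{2\ep\nu_j}\|\Theta_{s,t}\|'\mbox{\quad for } 0\leq s\leq j\leq t\leq n.
\end{equation}
By orthogonality and the choice of $\ep$, each of the three norms is attained on the subbundle of the largest exponent. On this subbundle, the ratio of the largest to the smallest singular value of $\Theta_{s,t}$ is at most $\rme^{2\ep(t-s)}$. The norm of a product of two isomorphisms is at least the norm of either factor times the smallest singular value of the other one. Thus, \eqref{eq_merge} holds with $\min\{j-s,t-j\}\leq\nu_j$ in place of $\nu_j$.

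\emph{Step 3.} Let $\eta\leq1$ and write $\wedge^iP_j=I+\Xi_j$. Then
\begin{equation*}
  \|\Xi_j\|\leq(1+\|P_j-I\|)^i-1\leq2^k\eta\rme^{-\gamma\nu_j},\qquad\|\Xi_j\|'\leq\ell_0\rme^{\ep\nu_j}\|\Xi_j\|.
\end{equation*}
Since $3\ep<\gamma$, we obtain $\sum_j\rme^{2\ep\nu_j}\|\Xi_j\|'\leq C_1\eta$ with $C_1$ independent of $n$. Expanding the product gives
\begin{equation*}
  \wedge^i\widetilde{\Lambda}-\wedge^i\Lambda=\sum_{l\geq1}\ \sum_{0\leq j_1<\cdots<j_l<n}\Theta_{0,j_1}\Xi_{j_1}\Theta_{j_1,j_2}\Xi_{j_2}\cdots\Xi_{j_l}\Theta_{j_l,n}.
\end{equation*}
In each term, we apply \eqref{eq_merge} successively at $j_1,\ldots,j_l$. This yields
\begin{align*}
  \|\wedge^i\widetilde{\Lambda}-\wedge^i\Lambda\|'&\leq\|\Theta_{0,n}\|'\Bigl(\prod_{j=0}^{n-1}\bigl(1+\rme^{2\ep\nu_j}\|\Xi_j\|'\bigr)-1\Bigr)\\
  &\leq\left(\rme^{C_1\eta}-1\right)\|\wedge^i\Lambda\|'.
\end{align*}
Since $u,\theta_nu\in\PC$, returning to the original norms costs a factor of at most $\ell_0^2$. So (ii) holds as soon as $\ell_0^2(\rme^{C_1\eta}-1)\leq1/2$.
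\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm_main}
Let $Q$ be a hyperbolic chain control set with nonempty interior of system \eqref{eq_cas} with $\CC^1$-vector fields. Let $D$ be the control set with closure $Q$, let $K\subset D$ be compact with positive volume, and put
\begin{equation*}
  h=\inf_{(u,x)\in\QC}\limsup_{t\rightarrow\infty}\frac{1}{t}\log\left|\det(\rmd\varphi_{t,u})_x|_{E^+_{u,x}}\right|.
\end{equation*}
\begin{enumerate}
\item[(i)] We have $h_{\inv}(K,Q)=h_{\inv}(K,D)=h$, and the upper limits defining these entropies are limits.
\item[(ii)] If the vector fields are of class $\CC^{1,\alpha}$ for some $\alpha>0$, there is $C\geq1$ such that
\begin{equation*}
  C^{-1}\rme^{h\tau}\leq r_{\inv}(\tau,K,Q)\leq r_{\inv}(\tau,K,D)\leq C\rme^{h\tau}\mbox{\quad for all }\tau>0.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm_lower}, since $\Omega_n=o(n)$ in case (i) and $\Omega_n$ is bounded in case (ii). As $D\subset Q$ and $r_{\inv}$ is nondecreasing in $\tau$, it remains to bound $r_{\inv}(n,K,D)$ from above for $n\in\N$.

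Once $r$ is fixed, finitely many of the neighborhoods $W$ from Proposition \ref{prop_family} cover $K$. By the last statement of Theorem \ref{thm_struct}, it suffices to find for each of them a set $\Gamma_n\subset\B$ of the required cardinality such that
\begin{equation}\label{eq_goal}
  \mbox{each } y\in W\cap K\mbox{ satisfies }\varphi(T+n,y,u_a)\in\OC^-\mbox{ for some } a\in\Gamma_n.
\end{equation}
If $k=0$, then $h=0$ and $\Gamma_n=\B=\{0\}$ has this property. So we assume $k\geq1$.

\emph{Step 1.} We prove (ii). Take $\eta$ from Proposition \ref{prop_products} with $\gamma:=\alpha\log2$. Since $\omega(s)\leq Cs^{\alpha}$, we can fix $r\leq\min\{\rho,\eta/2\}$ such that
\begin{equation*}
  \omega(2^{-j}r)\leq\tfrac{1}{2}\eta\,\rme^{-\gamma j}\mbox{\quad for all } j\geq0.
\end{equation*}
Given $n$, apply Proposition \ref{prop_family} to the control $u$ provided by Proposition \ref{prop_products}. Then every map $G_y$, $y\in W$, satisfies \eqref{eq_wedge} with the same linear map $\Lambda=\Lambda_0\cdots\Lambda_{n-1}$. Let $\Gamma$ be the lattice of Lemma \ref{lem_lattice} and put $\Gamma_n:=\Gamma\cap\B$. This set meets every $G_y(\B')$, so \eqref{eq_goal} holds. Finally,
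\begin{equation*}
  \#\Gamma_n\leq(7k)^k|\det\Lambda|^{-1}=(7k)^kJ_n(u)\leq C\rme^{hn}.
\end{equation*}

\emph{Step 2.} We prove (i) by a random covering argument in the manner of Rogers \cite{Rog}. Let $r:=\rho$. By Lemma \ref{lem_measure}, there is $u$ with $J_n(u)\leq\rme^{hn}$, and we apply Proposition \ref{prop_family} to it. We have $\|P_0-I\|\leq1/4$ and $\|P_j-I\|\leq1/8$ for $j\geq1$. Hence, $\det P_0\geq2^{-k}$ and $\log\det P_j\geq-2k\|P_j-I\|$, which gives
\begin{equation*}
  |\det\rmd G_y|\geq2^{-k}\rme^{-2k\Omega_n-hn}=:\pi_n.
\end{equation*}
Since $G_y$ is injective, $G_y(\B')$ occupies at least the fraction $\pi_n$ of the volume of $\B$.

If $y\in W\cap K$ and $a\in G_y(\B')$, the trajectory of $(u_a,y)$ stays in the compact set $Q$ up to time $T+n$ and ends in $Z$. Recall that $T\leq T_1$, and that $Z$ is a compact subset of the open set $\OC^-$. By Gronwall's lemma, there is $c_1>0$, independent of $n$, $y$ and $a$, such that $\varphi(T+n,y',u_a)\in\OC^-$ whenever $\varrho(y,y')\leq\rme^{-c_1n}$. Choose a finite $\rme^{-c_1n}$-dense subset $Y_n$ of $W\cap K$ with $\log\#Y_n\leq Cn$. Draw
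\begin{equation*}
  s:=\left\lceil\pi_n^{-1}(1+\log\#Y_n)\right\rceil
\end{equation*}
independent, uniformly distributed points in $\B$. The probability that they all miss $G_y(\B')$ for at least one $y\in Y_n$ is at most $\#Y_n\cdot\rme^{-s\pi_n}<1$. So some choice $\Gamma_n$ of these points satisfies \eqref{eq_goal}. Its cardinality is at most $Cn\,\rme^{hn+2k\Omega_n}=\rme^{hn+o(n)}$.
\end{proof}

\begin{remark}
Statement (ii) is false for $\CC^1$-vector fields. Consider $\dot{x}=f(x)-u$ on $\R$ with $U=[0,2]$, where
\begin{equation*}
  f(x)=x+\frac{x}{1-\log x}\mbox{\quad for } 0<x\leq1,
\end{equation*}
$f(x)=x$ for $x\leq0$, and $f(x)=3x-1$ for $x\geq1$. This function is convex and of class $\CC^1$, with $f'\geq f'(0)=1$. Hence, $Q=[0,1]$ is a hyperbolic chain control set with $D=(0,1)$ and $h=1$. Suppose that one control keeps two distinct points in $Q$ up to time $\tau$. By convexity and $f(0)=0$, their distance $\Delta(t)$ satisfies $\dot{\Delta}\geq f(\Delta)$. With $s:=-\log\Delta(0)$, we get
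\begin{equation*}
  \tau\leq\int_{\Delta(0)}^1\frac{\rmd x}{f(x)}=s-\log(1+s/2).
\end{equation*}
Thus, $s\geq\tau+\log(1+\tau/2)$, and therefore $r_{\inv}(\tau,K,Q)\geq\vol(K)(1+\tau/2)\rme^{\tau}$.
\end{remark}

\begin{remark}
The theorem covers smooth systems for which assumption (a) of the introduction fails. Take $\dot{x}_1=x_1-u$, $\dot{x}_2=2x_2-\psi(x_1)$ with $|u|\leq1$, where $\psi$ is smooth, vanishes near $0$ and takes both signs on $(-1,1)$. The points that admit a bounded trajectory form a hyperbolic chain control set $Q$. They satisfy $x_2(0)=\int_0^{\infty}\rme^{-2s}\psi(x_1(s))\,\rmd s$. For $x_1(0)$ near $0$, these integrals fill a fixed interval around $0$, so the origin lies in $\inner Q$. However, trajectories starting at the origin remain on the $x_1$-axis for small times, so the system is not locally accessible there.
\end{remark}

\begin{remark}
The restriction $K\subset D$, which also appears in \cite{DKa}, cannot be weakened to $K\subset Q$. For $\dot{x}=x-u$ on $\R^2$ with the closed unit disk as control range, $Q$ is this disk. A boundary point $x$ is kept in $Q$ only by the constant control $u=x$, and hence $r_{\inv}(\tau,Q,Q)=\infty$. We do not know under which conditions the ratio $r_{\inv}(\tau,K,Q)\rme^{-h\tau}$ in Theorem \ref{thm_main}(ii) converges.
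\end{remark}

\end{document}
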